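\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ass}[Thm]{Assumption}

\newcommand{\M}{\mathsf{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\DeclareMathOperator{\intr}{int}

\title{\LARGE \bf
On a short proof of the cofibration criterion for compact attractors
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of a theorem of Jongeneel: for a semi-flow without start points on a locally compact Hausdorff space, a compact asymptotically stable set that is invariant in both time directions is a strong deformation retract of its domain of attraction if and only if its inclusion into that domain is a cofibration. No converse Lyapunov theorem is used, and the proof of the ``if'' part is valid on every topological space.
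\end{abstract}

\section{Introduction}
This note simplifies the proof of Jongeneel's cofibration criterion~\cite[Thm.~III.6]{J1}. The criterion concerns a compact, invariant, asymptotically stable attractor $A$ of a semi-flow without start points on a locally compact Hausdorff space. It says that the domain of attraction $\D$ strongly deformation retracts onto $A$ exactly when $A\hookrightarrow\D$ is a cofibration.

Comparisons between $A$ and $\D$ have a long history. For equilibria see Sontag~\cite[Thm.~21]{Sontag}, and for compact submanifolds see Wilson~\cite{Wilson} and Lin, Yao \& Cao~\cite{LYC}. Less regular attractors are usually treated by shape theory, as in G\"unther \& Segal~\cite{GS} and Kapitanski \& Rodnianski~\cite{KR}.

The proof in~\cite{J1} rests on three results. The first is the converse Lyapunov theorem of Bhatia \& H\'ajek~\cite[Thm.~10.6]{BH}. The second is a theorem of Moulay \& Bhat~\cite[Thm.~5]{MB}, which uses compact sublevel sets of that Lyapunov function to deform $\D$ into any neighbourhood of $A$. The third is the description of closed cofibrations as neighbourhood deformation retract (NDR) pairs~\cite[Ch.~6]{May}. The sequel~\cite{J2} adapts these tools to closed attractors on locally compact metric spaces. We know of no other proof of the criterion.

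Our main observation is that one formula replaces the Lyapunov function, its sublevel sets and the deformation onto them. If $f:\D\to[0,1]$ is continuous and vanishes near $A$, then
\[
\tau(x)=\sup_{t\geq 0}\,(1+t)f(\varphi^t(x))
\]
is continuous, and substituting $t=\tau(x)$ shows that at time $\tau(x)$ the trajectory of $x$ lies in $\{f<1\}$. A cofibration supplies a suitable $f$, so the ``if'' part needs neither compactness nor separation axioms, and it allows start points. The ``only if'' part requires a continuous function with zero set $A$, but not one that decreases along trajectories. We obtain it from one maximization over a compact set. The only outside input is point-set topology, chiefly the tube lemma and Urysohn's lemma.

Several ingredients are borrowed. The plan of first flowing towards $A$ and then retracting is that of~\cite{KR,MB,J1}. Suprema along trajectories, with or without a weight, are a classical way to build Lyapunov functions, see~\cite{Massera,BS} and, on topological spaces,~\cite{LXW}. Our contribution is to use such a supremum as a \textit{time}. That $A$ is a zero set is known from~\cite[Thm.~10.6]{BH}, where Urysohn's lemma is also used, and our direct argument for it relies on the classical device of tracing a trajectory back to the boundary of a compact neighbourhood. Lemmas~\ref{lem:hep} and~\ref{lem:onlyif} are standard~\cite{Strom},~\cite[Ch.~6]{May}. We prove them anyway, so that the whole argument is on the page.

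\textit{Notation and technical preliminaries}: We put $I:=[0,1]$ and write $\intr K$ and $\partial K$ for the interior and the boundary of $K$. The \textit{tube lemma} states that, for $J$ compact, an open subset of $X\times J$ containing $\{x\}\times J$ contains $N\times J$ for some neighbourhood $N$ of $x$~\cite[Lem.~26.8]{Munkres}. It implies that $x\mapsto\max_{t\in[0,T]}g(x,t)$ is continuous whenever $g:X\times[0,T]\to\mathbb{R}$ is. \textit{Urysohn's lemma} states that, given a compact set $A$ and a disjoint closed set $F$ in a locally compact Hausdorff space, some continuous function into $I$ equals $0$ on $A$ and $1$ on $F$~\cite[2.12]{Rudin}. In such a space, every open set containing $A$ contains a compact neighbourhood of $A$~\cite[Thm.~2.7]{Rudin}.

\section{Continuous dynamical systems}
A \textit{semi-dynamical system} $\Sigma=(\M,\varphi,\Rp)$ consists of a topological space $\M$ and a continuous map $\varphi:\Rp\times\M\to\M$, written $(t,x)\mapsto\varphi^t(x)$, with $\varphi^0=\mathrm{id}_{\M}$ and $\varphi^s\circ\varphi^t=\varphi^{s+t}$. Conditions on $\M$, and the following assumption, are in force only where stated.

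\begin{Ass}[No start points]
\label{ass:start}
Every $y\in\M$ equals $\varphi^c(z)$ for some $c>0$ and $z\in\M$.
\end{Ass}

\subsection{Stability}

\begin{Def}[Attractor]
\label{def:attractor}
A set $A\subseteq\M$ is \textit{forward invariant} if $\varphi^t(A)\subseteq A$ for all $t\geq0$, and \textit{invariant} if both $A$ and $\M\setminus A$ are forward invariant. Its \textit{domain of attraction} $\D=\D_\Sigma(A)$ consists of the points $x$ such that, for each open $U\supseteq A$, we have $\varphi^t(x)\in U$ for all large $t$. We call $A$ an \textit{asymptotically stable attractor} if
\begin{itemize}
\item[(i)] for each open $U\supseteq A$ there is an open $V\supseteq A$ with $\varphi^t(V)\subseteq U$ for all $t\geq0$; and
\item[(ii)] $\D$ contains an open set $W\supseteq A$.
\end{itemize}
\end{Def}

\begin{Rem}[Invariance]
In~\cite[Def.~II.2]{J1} invariance is written as $\varphi(\mathbb{R},A)=A$. This is the condition above, with negative times denoting preimages. It cannot be read as merely $\varphi^t(A)=A$ for $t\geq0$, since the criterion would then be false, see Example~\ref{ex:invariance}.
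\end{Rem}

By its definition, $\D$ is invariant. We also need the familiar fact that attraction is locally uniform.

\begin{Lem}[Uniform attraction]
\label{lem:uniform}
Let $A$ be an asymptotically stable attractor, $U\supseteq A$ open and $K\subseteq\D$ compact. Then there are an open set $N\supseteq K$ and $T\geq0$ with $\varphi^t(N)\subseteq U$ for all $t\geq T$. Moreover, $\D$ is open.
\end{Lem}
\begin{proof}
Take $V$ as in (i). The open sets $(\varphi^t)^{-1}(V)$, $t\geq0$, cover $K$. Let $N$ be the union of a finite subcover and let $T$ bound the times occurring in it. Finally, $\D=\bigcup_{t\geq0}(\varphi^t)^{-1}(W)$ is open.
\end{proof}

\subsection{Retraction theory}
A \textit{retraction} of $X$ onto $A\subseteq X$ is a continuous map $X\to A$ that fixes every point of $A$. The set $A$ is a \textit{strong deformation retract} of $X$ if there is a continuous $G:X\times I\to X$ such that, for all $x\in X$, $a\in A$ and $s\in I$,
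\begin{equation}
\label{equ:sdr}
G(x,0)=x,\qquad G(a,s)=a,\qquad G(x,1)\in A.
\end{equation}

\section{Cofibrations}
The inclusion $A\hookrightarrow X$ is a \textit{cofibration} if, for every continuous $g:X\to Y$, each homotopy $F:A\times I\to Y$ starting at $g|_A$ extends to a homotopy $X\times I\to Y$ starting at $g$. Consider the subspace
\[
Z(X,A):=(X\times\{0\})\cup(A\times I)\subseteq X\times I.
\]

\begin{Lem}[Retractions]
\label{lem:hep}
If $A\hookrightarrow X$ is a cofibration, then there is a retraction $r:X\times I\to Z(X,A)$. The converse holds if $A$ is closed.
\end{Lem}
\begin{proof}
To get $r$, take $Y=Z(X,A)$ with $g(x)=(x,0)$ and $F(a,s)=(a,s)$. Conversely, if $A$ is closed, then any $g$ and $F$ as above paste to a continuous map $Z(X,A)\to Y$. Its composition with $r$ is the required extension.
\end{proof}

\subsection{Main result}
We begin with the implication that holds on all spaces.

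\begin{Lem}[From a cofibration to a deformation]
\label{lem:if}
Let $\M$ be any topological space and $A\subseteq\M$ a forward invariant, asymptotically stable attractor. If $A\hookrightarrow\D$ is a cofibration, then $A$ is a strong deformation retract of $\D$.
\end{Lem}
\begin{proof}
Take a retraction $r:\D\times I\to Z(\D,A)$ and write $r(x,s)=(H(x,s),h(x,s))$. For $x\in\D$ put
\[
f(x):=\max\{0,\,1-2h(x,1)\}.
\]
Then $f$ vanishes on the open set $U:=\{x:h(x,1)>\frac12\}$, which contains $A$. If $f(x)<1$, then $h(x,1)>0$ and hence $H(x,1)\in A$. Define
\begin{equation}
\label{equ:tau}
\tau(x):=\sup_{t\geq0}\,(1+t)f(\varphi^t(x)),\qquad x\in\D.
\end{equation}
By Lemma~\ref{lem:uniform}, each point of $\D$ has a neighbourhood on which this supremum is a maximum over one fixed interval $[0,T]$. So $\tau$ is finite and continuous. By forward invariance, $\tau=0$ on $A$. Taking $t=\tau(x)$ in~\eqref{equ:tau} gives
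\[
f\big(\varphi^{\tau(x)}(x)\big)\leq\frac{\tau(x)}{1+\tau(x)}<1.
\]
Therefore the continuous map
\[
G(x,s):=H\big(\varphi^{s\tau(x)}(x),s\big)
\]
satisfies $G(x,1)\in A$. Also $G(x,0)=H(x,0)=x$, and $G(a,s)=H(a,s)=a$ for $a\in A$.
\end{proof}

The remaining hypotheses of the criterion enter only through the next lemma.

\begin{Lem}[Zero set]
\label{lem:zero}
Let $\M$ be locally compact Hausdorff, let $\Sigma$ satisfy Assumption~\ref{ass:start} and let $A$ be a compact, invariant, asymptotically stable attractor. Then $A=u^{-1}(0)$ for some continuous $u:\M\to I$.
\end{Lem}
\begin{proof}
Choose a compact $K\subseteq\D$ with $A\subseteq\intr K$. The sets
\[
F_n:=(\M\setminus\intr K)\cup\varphi([0,n]\times\partial K),\qquad n\geq1,
\]
are closed because $\partial K$ is compact. They miss $A$ because $\M\setminus A$ is forward invariant. We claim that they cover $\M\setminus A$.

It suffices to consider $x\in K\setminus A$. The set
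\[
C:=\{(t,y)\in\Rp\times K:\varphi^t(y)=x\}
\]
is closed and contains $(0,x)$. By Lemma~\ref{lem:uniform} with $U=\M\setminus\{x\}$, it lies in some $[0,T]\times K$. So $C$ is compact, and we can pick $(t,y)\in C$ with $t$ maximal. Write $y=\varphi^c(z)$ with $c>0$. If $y$ were in $\intr K$, then $(t+\varepsilon,\varphi^{c-\varepsilon}(z))$ would lie in $C$ for small $\varepsilon>0$, contradicting maximality. Hence $y\in\partial K$, and $x\in F_n$ for $n\geq t$. This proves the claim.

Urysohn's lemma gives continuous $u_n:\M\to I$ equal to $0$ on $A$ and to $1$ on $F_n$. Take $u:=\sum_{n\geq1}2^{-n}u_n$.
\end{proof}

The last step involves no dynamics.

\begin{Lem}[From a deformation to a cofibration]
\label{lem:onlyif}
Let $X$ be a topological space and $A=u^{-1}(0)$ for a continuous $u:X\to I$. If $A$ is a strong deformation retract of $X$, then $A\hookrightarrow X$ is a cofibration.
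\end{Lem}
\begin{proof}
With $G$ as in~\eqref{equ:sdr}, set
\[
r(x,s):=\begin{cases}
\big(G(x,s/u(x)),\,0\big) & s<u(x),\\
\big(G(x,1),\,s-u(x)\big) & s\geq u(x).
\end{cases}
\]
This map takes values in $Z(X,A)$ and fixes that set pointwise. Its second component $\max\{0,s-u(x)\}$ is continuous. On the open set $(X\setminus A)\times I$, its first component is the continuous map $G(x,\min\{1,s/u(x)\})$. Now let $a\in A$ and let $O\ni a$ be open. Since $G(\{a\}\times I)=\{a\}$, the tube lemma gives a neighbourhood $N$ of $a$ with $G(N\times I)\subseteq O$. So the first component is also continuous at every $(a,s)$. As $A$ is closed, Lemma~\ref{lem:hep} applies.
\end{proof}

\begin{Thm}[{Cofibration criterion~\cite[Thm.~III.6]{J1}}]
\label{thm:main}
Let $\Sigma$ be a semi-dynamical system without start points on a locally compact Hausdorff space $\M$. A compact, invariant, asymptotically stable attractor $A\subseteq\M$ is a strong deformation retract of $\D_\Sigma(A)$ if and only if $A\hookrightarrow\D_\Sigma(A)$ is a cofibration.
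\end{Thm}
\begin{proof}
The ``if'' part is Lemma~\ref{lem:if}. For the ``only if'' part, restrict the function of Lemma~\ref{lem:zero} to $\D$ and apply Lemma~\ref{lem:onlyif}.
\end{proof}

\subsection{Examples}
The proof is complete. The examples below show when the hypotheses of Lemma~\ref{lem:zero} can be dropped from the criterion and when they cannot.

\begin{Ex}[Metric spaces]
\label{ex:metric}
Let $(\M,d)$ be any metric space, for instance a Banach space. Let $A$ be a nonempty, closed, forward invariant, asymptotically stable attractor in the sense of Definition~\ref{def:attractor}. Then $u:=\min\{1,d(\cdot,A)\}$ can replace Lemma~\ref{lem:zero}. Hence the equivalence in Theorem~\ref{thm:main} holds for $A$, whether or not there are start points.
\end{Ex}

For the counterexamples, note that if $A$ is closed and $A\hookrightarrow X$ is a cofibration, then $A$ is a countable intersection of open sets. Indeed, for a retraction $(H,h)$ onto $Z(X,A)$,
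\begin{equation}
\label{equ:gdelta}
A=\bigcap_{n\geq1}\{x\in X:h(x,1/n)>0\},
\end{equation}
since $h(a,1/n)=1/n$ for $a\in A$, while any $x$ in the right-hand side is a limit of the points $H(x,1/n)\in A$.

\begin{Ex}[Start points]
\label{ex:cube}
As in~\cite[Ex.~III.9]{J1} and~\cite[pp.~78--79]{DKP}, let $Q:=I^\Omega$ with $\Omega$ uncountable, a compact Hausdorff space. Scaling strongly deformation retracts $Q$ onto $\{0\}$. Countably many basic neighbourhoods of $0$ constrain only countably many coordinates, so by~\eqref{equ:gdelta} the inclusion $\{0\}\hookrightarrow Q$ is not a cofibration.

Now let $\varphi^t(q):=e^{-t}q$. The sets $\{q:q_\omega<\varepsilon\ \forall\omega\in E\}$, with $E\subset\Omega$ finite and $\varepsilon>0$, form a neighbourhood base at $0$. Each is forward invariant and is entered by every trajectory. So $\{0\}$ is a compact, invariant, asymptotically stable attractor with $\D=Q$. Thus Assumption~\ref{ass:start}, which fails here, cannot be removed from Theorem~\ref{thm:main}. It is also needed for the non-existence claim in~\cite[Ex.~III.9]{J1}, \textit{cf.}~\cite[Rem.~2.14]{J2}.
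\end{Ex}

\begin{Ex}[Forward invariance]
\label{ex:invariance}
On the locally compact Hausdorff space $\M:=Q\times\Rp$, consider the semi-flow
\[
\varphi^t(q,c):=\big(e^{-\max\{0,t-c\}}q,\ \max\{0,c-t\}\big),
\]
which first runs $c$ down to $0$ and then contracts $q$. It has no start points, as $(q,c)=\varphi^1(q,c+1)$. The set $A:=\{(0,0)\}$ satisfies $\varphi^t(A)=A$ for all $t\geq0$. Products of the neighbourhoods in Example~\ref{ex:cube} with $[0,\varepsilon)$ show that $A$ is asymptotically stable with $\D=\M$. Again, scaling strongly deformation retracts $\M$ onto $A$, while~\eqref{equ:gdelta} rules out a cofibration. So Theorem~\ref{thm:main} needs $\M\setminus A$ to be forward invariant.
\end{Ex}

\section{Future work}
Lemma~\ref{lem:if} and Example~\ref{ex:metric} allow non-compact attractors, but they define stability and attraction through all open neighbourhoods of $A$. For non-compact sets this differs from the definition through $\varepsilon$-neighbourhoods used in~\cite{J2}, whose results we have not reproved. It would be worthwhile to see how far~\eqref{equ:tau} shortens the arguments in that setting.

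\end{document}
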